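# Implicit policies in dynamic panel regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Researchers control for lagged outcomes because treatment responds to them. Which response rules make the resulting coefficient causal, if outcomes are left unmodeled? We ask only that the coefficient be zero whenever treatment affects no one. This requirement forces the rule to be linear in a precise sense, which extends the implicit designs of Chen (2025) to regressors and assignment probabilities that depend on outcomes. The characterization reverses a familiar ranking. The within estimator tolerates unit-specific propensities and linear feedback at any panel length, whereas the Anderson–Hsiao estimator does not tolerate unit-specific propensities. When treatment also has inertia, both fail. We classify the linear filters that succeed. The simplest instruments levels with *future* differences, and identifies a convex average of unrestricted effects in short panels. No estimator is valid both under such rules and under the textbook dynamic panel model.

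## 1. Introduction

Treatments often respond to the outcomes they are meant to change. Workers enter training after earnings fall, and countries democratize after recessions (Acemoglu *et al.*, 2019). The usual remedy is to estimate

$$Y_{it}=\alpha_i+\lambda_t+\tau W_{it}+\phi Y_{i,t-1}+e_{it},\tag{1.1}$$

and to argue that treatment is as good as random given the unit and its recent past. That argument concerns assignment. Yet the choice of estimator for (1.1) is usually settled by treating the equation as a true model of outcomes. Under that model, least squares is biased in short panels (Nickell, 1981), and one should difference and instrument (Anderson and Hsiao, 1981).

For static regressions, Chen (2025) determines what an argument about assignment commits the researcher to. A regression attaches a *potential weight* to each potential outcome. Its estimand is a causal contrast exactly when every unit's potential weights have mean zero. The assignment probabilities that solve these equations are its *implicit designs*. Lagged outcomes are excluded from this theory (his Remark 2.3, and footnote 11 of the 2026 revision). The exclusion matters for the proof, which shifts one outcome while holding the regressors and the design fixed. In (1.1), the same shift moves next period's regressor, next period's assignment probability, and the Gram matrix.

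We call a rule that assigns treatment as a function of the past a *policy*. We call a coefficient *null-preserving* under a policy if it is zero in every population in which treatment has no effect. This paper asks three questions.

(Q1) Under which policies is a given dynamic regression null-preserving?

(Q2) Which estimators are null-preserving when assignment has unit-specific propensities, feedback from outcomes, and inertia? What do they estimate when there are effects?

(Q3) Can one estimator be justified both by such a policy and by the outcome model (1.1)?

Our answers are as follows.

(A1) Chen's equations remain necessary and sufficient, and they must hold along every outcome path (Theorem 2.1). The within estimator requires a linear response to the included lags and allows an arbitrary intercept for each unit. The Anderson–Hsiao estimator allows no such intercept (Theorem 3.1). The equivalence survives one treatment-dependent control, such as $W_{i,t-1}$, and can fail with two. Linearity remains necessary with any number of them (Theorem 2.2).

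(A2) Among all linear transformations of the time dimension, exactly the lower triangular ones with zero column sums work (Theorem 4.2). One of them instruments each regressor with its future change. It recovers a convex average of heterogeneous effects, and a variant does so for impulse responses (Theorem 4.1).

(A3) No. A fair-coin experiment in which treatment helps on average and harms no one can generate the same data as model (1.1) with $\tau=0$ (Theorem 4.3).

That a correct linear model of assignment is *sufficient* for interpreting a regression is an old idea (Robins *et al.*, 1992; Angrist, 1998). Angrist and Kuersteiner (2011), Bojinov *et al.* (2021), and Kolesár and Plagborg-Møller (2024) develop assignment-based arguments in dynamic settings. Blandhol *et al.* (2025) and Chen (2025) prove static converses. Testing a dynamic method against the sharp null follows Robins and Wasserman (1997). Imai and Kim (2019) and Klosin (2024) explain why feedback invalidates static fixed effects regressions. Marx *et al.* (2026) find the restrictions on *outcomes* under which a three-period differenced IV estimand is convex for all sequentially exchangeable assignment rules, and Ghanem *et al.* (2022) treat parallel trends in a similar spirit. We reverse the quantifiers: outcomes are unrestricted, and we solve for the rules.

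The closest antecedent of (A2) is Mikusheva *et al.* (2026, Lemma 4 and Remark 1). They characterize correctly centered estimators $x'Ay/x'Ax$, and observe that a model of treatment moves the partialling-out condition from one side of $A$ to the other. That observation is theirs. Their setting has a constant coefficient and nonrandom controls, so lagged outcomes and lagged treatments cannot enter the treatment equation. We allow both, leave effects unrestricted, and derive triangularity from the sharp null alone. Other work on unobserved unit-level propensities rules out feedback (Arkhangelsky and Imbens, 2022) or uses long panels (Blackwell and Yamauchi, 2021).

Section 2 gives the general characterization. Section 3 applies it to standard estimators. Section 4 answers (Q2) and (Q3), and Section 5 concludes. Proofs are in the Appendix.

## 2. Potential weights and implicit policies

Each unit has a type $x$ in a finite set, and type $x$ has share $\nu(x)>0$. The type records covariates, presample outcomes, and any unobserved traits that affect assignment. Treatments $W_0,\dots,W_T$ take finitely many values. Write $w^t=(w_0,\dots,w_t)$ and $y^t=(y_1,\dots,y_t)$. For $t=1,\dots,T$, a unit has potential outcomes $y_t(w^t)$ in a set $\mathcal Y\subset\mathbb R$ with at least two points. We observe $Y_t=y_t(W^t)$.

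A *policy* draws $W_t$ from a distribution $\pi_t(\cdot\mid x,W^{t-1},Y^{t-1})$. A *population* $\mu$ is a finitely supported distribution of types and potential outcomes, with type shares $\nu$. Expectations average over the population and the assignment. A population is *null* if no potential outcome depends on treatment. A unit is then a pair $(x,y)$ with $y\in\mathcal Y^T$, and the policy gives it the design

$$\pi(w\mid x,y)=\prod_{t=0}^T\pi_t(w_t\mid x,w^{t-1},y^{t-1}).$$

The regressors $z_t(x,W^t,Y^{t-1})\in\mathbb R^K$ form the rows of a $T\times K$ matrix $z$. All specifications include period effects. An estimator is described by a $T\times T$ matrix $F$, its *filter*. For random arrays with $T$ rows, define

$$\langle A,B\rangle=\mathbb E[(A-\mathbb EA)'F(B-\mathbb EB)],\qquad G=\langle z,z\rangle,\qquad \tau=\Lambda G^{-1}\langle z,Y\rangle,\tag{2.1}$$

where $\Lambda$ selects the coefficients of interest. A population is *regular* if $G$ is invertible.

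Pooled least squares has $F=I$, and the within estimator has $F=Q\equiv I-\mathbf 1\mathbf 1'/T$. Define $\Delta$ by $(\Delta v)_t=v_t-v_{t+1}$ for $t<T$ and $(\Delta v)_T=0$. Least squares in first differences has $F=\Delta'\Delta$. The Anderson–Hsiao estimator, which instruments $z_{t+1}-z_t$ with $z_t$, has $F=\Delta$.

**Definition 2.1.** The estimand $\tau$ is *null-preserving* under a policy if $\tau=0$ in every regular null population. Such a policy is an *implicit policy* of the regression.

When neither the policy nor the regressors involve $Y_1,\dots,Y_T$, the estimand is linear in outcomes and Definition 2.1 is Chen's criterion. In general, we can still write $\tau=\mathbb E[\rho Y]$ with potential weights

$$\rho(x,w,y)=\Lambda G^{-1}\big(z(x,w,y)-\mathbb Ez\big)'F.$$

In a null population, the counterpart of Chen's equations is

$$\bar\rho(x,y)\equiv\sum_w\pi(w\mid x,y)\rho(x,w,y)=0\quad\text{for all }x\text{ and all }y\in\mathcal Y^T.\tag{2.2}$$

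A bar always denotes this average over $w$. These equations plainly imply $\tau=0$. The issue is whether they are necessary.

### 2.1. An example and the main idea

Necessity is false if assignment can depend on outcomes arbitrarily. Take $T=2$ and binary outcomes, and regress $Y_t$ on $W_t$ with $F=I$. Suppose that

$$\mathrm P(W_1=1\mid y)=\tfrac12+\tfrac14y_2,\qquad \mathrm P(W_2=1\mid y)=\tfrac12-\tfrac14y_1.$$

The two periods contribute $\frac14\operatorname{Cov}(y_1,y_2)$ and $-\frac14\operatorname{Cov}(y_1,y_2)$ to $\langle W,Y\rangle$. Hence $\tau=0$ in every null population, although (2.2) fails.

This rule is not a policy, because $W_1$ anticipates $y_2$. To see why that matters, move a small mass of units of type $x$ to the path $y$. When only treatment-free controls have nonzero coefficients, the first-order change in $\tau$ is, up to a term not involving $y$, proportional to

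$$\sum_t\bar\rho_t(x,y)\,(y_t-\text{fitted value}_t).$$

For pooled least squares, both $\bar\rho_t$ and the fitted value are determined before $y_t$. The sum is therefore the gain from betting on successive outcomes, with stakes $\bar\rho_t$. A gambler whose gain is the same on every path has no stake in the last round, hence none in the round before, and so on. The Appendix makes this argument precise and extends it to other filters.

### 2.2. Main results

Call $F$ *factorable* if $F=UL$, where $U$ is upper triangular and $L$ is lower triangular with unit diagonal. Every upper triangular matrix is factorable. So is every positive semidefinite matrix, by the $LDL'$ decomposition with time reversed. This covers all the estimators listed above.

**Theorem 2.1.** *Let $F$ be factorable. Write $z=(d,c)$, where $c_t$ is a function of $(x,Y^{t-1})$, and let $\tau$ collect the coefficients on $d$. Suppose $G$ and $\langle c,c\rangle$ are invertible in some null population. For any policy, the following are equivalent.*

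*(a) $\tau$ is null-preserving.*

*(b) Equations (2.2) hold in every regular null population.*

*(c) There are constant matrices $\Gamma$ and $b$ such that*

$$F'\big(\bar d(x,y)-c(x,y)\Gamma-b\big)=0\quad\text{for all }(x,y).\tag{2.3}$$

Researchers also use controls that depend on treatment, such as its lags, without interpreting their coefficients. Those coefficients need not vanish under the null, so the argument of Section 2.1 does not apply. For least squares, we can instead perturb around a population whose units all share one outcome path.

**Theorem 2.2.** *Let $F$ be positive semidefinite. Write $z=(d,s,c)$, where $d_t$ is scalar, $c$ is as above, and $\tau$ is the coefficient on $d$. Suppose a regular null population exists. Suppose also that, for some path $y^\circ$,*

$$\sum_x\nu(x)\,\mathbb E[(s-\bar s)'F(s-\bar s)\mid x,y^\circ]\quad\text{is positive definite.}\tag{2.4}$$

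*(i) If $\tau$ is null-preserving, there are constant vectors $\delta,\gamma,b$ such that $u=d-s\delta-c\gamma$ satisfies*

$$F\big(\bar u(x,y)-b\big)=0\quad\text{for all }(x,y).\tag{2.5}$$

*(ii) Suppose $s_t$ is scalar. Then $\tau$ is null-preserving if and only if (2.2) holds in every regular null population. This occurs if and only if (2.5) holds together with at least one of the following:*

*(A) $\langle u,s\rangle=0$ in every regular null population.*

*(B) $F(\bar s-c\tilde\gamma-\tilde b)=0$ for all $(x,y)$, for some constant $\tilde\gamma,\tilde b$.*

Condition (2.4) says that the controls $s$ retain some assignment randomness after filtering.

**Remark 2.1** (Part (ii) is sharp)**.** With two treatment-dependent controls, null preservation need not imply (2.2). Take $T=2$, $F=I$, $\mathcal Y=\{0,1\}$, and three regressors, with $\tau$ the first coefficient. Let $e_1,e_2,e_3$ be the standard basis. Let $x$ be uniform on $\{\pm\sqrt2e_2,\pm\sqrt2e_3\}$, and assign $W_2$ uniformly on $\{\pm\sqrt3e_j:j=1,2,3\}$. Let $J$ rotate the $(e_2,e_3)$ plane by a right angle, and put $S(h)=e_1(Jh)'+(Jh)e_1'$. Set

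$$z_1=x,\qquad z_2=\big(\operatorname{diag}(2,1,1)+\tfrac12Y_1S(x)\big)^{1/2}W_2.$$

In a null population, $\langle z,Y\rangle=h\equiv\mathbb E[xy_1]$ and $G=2I+S(h)/2$. Since $S(h)h=0$, the coefficient vector is $h/2$, so $\tau=0$. But $G^{-1}e_1$ is proportional to $e_1-Jh/4$. Thus $\bar\rho_1$ is a nonzero multiple of $(Jh)'x$, and (2.2) fails whenever $h\ne0$. ■

### 2.3. Discussion

Condition (2.3) restricts expected treatment given past *outcomes*, with past treatments averaged out. It does not directly restrict the propensity score given the full history. The two coincide when the policy ignores past treatments, and Section 3.2 shows the consequences when they differ.

The heterogeneity a regression tolerates in *assignment* is the null space of $F'$. The heterogeneity it removes from *outcomes* is the null space of $F$. These agree for least squares, so fixed effects can be read either way. They need not agree for instrumental variables estimators.

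Null preservation is a minimal requirement. Its failure rules out any reading of $\tau$ as a weighted sum of effects that is valid for all outcomes. Its success does not make the weights convex, a question we take up in Section 4.

## 3. Applications to common specifications

From now on, treatment is binary. In this section, $c_t=(Y_{t-1},\dots,Y_{t-p})'$, $\tau$ is the coefficient on $W_t$, and each regression is assumed to satisfy the invertibility condition of Theorem 2.1. Let $m_t(x,y)=\mathrm P(W_t=1\mid x,y)$.

### 3.1. Three familiar estimators

**Theorem 3.1.** *In the regression of $Y_t$ on $W_t$ and $c_t$, the implicit policies are exactly those satisfying the following for all $(x,y)$, for some $a(\cdot)$, $b$, and $\gamma$.*

*(1) Pooled least squares, or any positive definite filter: $m_t=b_t+\gamma'c_t$ for $1\le t\le T$.*

*(2) Within or first-difference least squares: $m_t=a(x)+b_t+\gamma'c_t$ for $1\le t\le T$.*

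*(3) Anderson–Hsiao: $m_t=b_t+\gamma'c_t$ for $1\le t\le T-1$.*

Under the policies in (2), Nickell bias cannot create an effect where there is none. This holds for every $T\ge 2$, however badly (1.1) describes the outcomes. Under every other policy, some null population produces a spurious effect.

By contrast, the policies in (3) are those of a regression with *no* unit effects, apart from the last period. Suppose each unit repeatedly flips its own coin, and two types with the same presample outcomes have different coins. The within estimator is null-preserving in this experiment, and the Anderson–Hsiao estimator is not.

### 3.2. Inertia

Consider the policies

$$\mathrm P(W_t=1\mid x,W^{t-1},Y^{t-1})=a(x)+b_t+\kappa Y_{t-1}+\theta W_{t-1},\qquad t\ge1,\tag{3.1}$$

with $\mathrm P(W_0=1\mid x)=m_0(x)$. Here $a$ is heterogeneity, $\kappa$ is feedback, and $\theta$ is inertia.

**Proposition 3.2.** *Let the probabilities in (3.1) lie in $(0,1)$. Suppose $\kappa\ne0$, $p\ge1$, and $T\ge p+2$. The within coefficient is null-preserving if and only if $\theta=0$. If $\theta\ne0$, it also fails to be null-preserving when $W_{t-1}$ is added as a control.*

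In the last case, the propensity score is exactly linear in the included controls and fixed effects. The condition that suffices in Angrist (1998) therefore does not suffice in a short dynamic panel, even under the sharp null.

### 3.3. Staggered adoption

Suppose that $W_0=0$ and treatment is absorbing, with adoption hazard $h_t(x,y^{t-1})<1$. A common reason to include lags is that bad outcomes hasten adoption.

**Proposition 3.3.** *Suppose every hazard is nonincreasing in each past outcome, and $T\ge p+2$. If a regression in Theorem 3.1(1) or (2) is null-preserving, then no hazard depends on $y$.*

These regressions thus accommodate no monotone selection on in-sample outcomes at all.

## 4. Estimation under heterogeneity, feedback, and inertia

### 4.1. Future differences as instruments

Let $s_t$ be any vector of observed functions of $(x,W^{t-1},Y^{t-1})$, and generalize (3.1) to

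$$\mathrm P(W_t=1\mid x,W^{t-1},Y^{t-1})=a(x)+b_t+s_t'\delta.\tag{4.1}$$

The intercept $a(x)$ is unobserved and may be related to the potential outcomes in any way. Let $\mathcal F_t$ be generated by the unit's type, all of its potential outcomes, and $W^t$. Define

$$\omega_t=\operatorname{Var}(W_t\mid\mathcal F_{t-1}),\qquad R_{t,h}=\mathbb E[Y_{t+h}\mid\mathcal F_{t-1},W_t=1]-\mathbb E[Y_{t+h}\mid\mathcal F_{t-1},W_t=0].$$

We read $\omega_tR_{t,h}$ as zero when $\omega_t=0$. The impact effect is $R_{t,0}=y_t(W^{t-1},1)-y_t(W^{t-1},0)$. For $h>0$, $R_{t,h}$ is the unit's response to switching $W_t$ when later treatments follow the policy.

**Theorem 4.1.** *Assume (4.1), let $z_t=(W_t,s_t')'$, and fix $0\le h\le T-2$. Suppose the equations*

$$\sum_{t=1}^{T-h-1}\operatorname{Cov}\big(z_t-z_{t+h+1},\;Y_{t+h}-z_t'\beta\big)=0\tag{4.2}$$

*have a unique solution. Whatever the potential outcomes, the coefficient on $W_t$ is*

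$$\tau_h=\frac{\sum_{t=1}^{T-h-1}\mathbb E[\omega_tR_{t,h}]}{\sum_{t=1}^{T-h-1}\mathbb E[\omega_t]}.$$

Equation (4.2) is a just-identified IV regression in levels with period dummies. With randomly sampled units and fixed $T$, the usual unit-clustered IV inference applies.

If $s_t$ contains $Y_{t-1}$, one instrument contains the dependent variable $Y_{t+h}$ itself. This does no harm, because only one combination of the instruments determines $\tau_h$. That combination is the current assignment shock minus a shock drawn after $Y_{t+h}$.

For $h=0$, the filter is $\Delta'$. The Gram matrix is then the transpose of the Anderson–Hsiao one. The two estimators have the same rank condition, and both are weakly identified when that matrix is nearly singular.

### 4.2. All filters that work

**Theorem 4.2.** *Let $\mathcal Y=[0,1]$ and $z_t=(W_t,Y_{t-1},W_{t-1})'$, with $\tau$ the coefficient on $W_t$. Let $F$ be any matrix for which some null population is regular under some policy (3.1). The following are equivalent.*

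*(a) $\tau$ is null-preserving for every type distribution and every policy (3.1).*

*(b) $F$ is lower triangular and $\mathbf 1'F=0$.*

*(c) For every type distribution, policy (3.1), and regular population,*

$$\tau=\frac{\sum_tF_{tt}\,\mathbb E[\omega_tR_{t,0}]}{\sum_tF_{tt}\,\mathbb E[\omega_t]}.$$

Statement (a) concerns only populations without effects. Nevertheless, it determines the estimand in all populations and excludes contamination by lagged effects. The weights are convex when the diagonal of $F$ is nonnegative. A symmetric matrix satisfying (b) is zero, so no least squares or generalized least squares filter works with these regressors.

### 4.3. Can both justifications hold at once?

Read as an outcome model, (1.1) asserts $\mathbb E[e_t\mid\alpha,Y_0,W^t,Y^{t-1}]=0$. This justifies *upper* triangular filters with zero *row* sums (Arellano and Bover, 1995), which are the transposes of those in Theorem 4.2. Without unit effects the sum conditions are unnecessary, and $F=I$ is triangular in both directions. With unit effects the two classes share only $F=0$. The next result shows that the conflict is not special to linear estimators.

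**Theorem 4.3.** *For every $T\ge2$, there are two pairs of a population and a policy that generate the same distribution of $(Y_0,W_1,Y_1,\dots,W_T,Y_T)$ and have the following properties.*

*(i) In the first, treatments are independent fair coin flips. Every potential outcome is nondecreasing in every treatment, and $\mathbb E[R_{t,0}]>0$ in every period.*

*(ii) In the second, treatment has no effect, and the outcome model (1.1) holds with $\tau=\phi=0$.*

*With $z_t=(W_t,Y_{t-1})'$, this distribution satisfies the rank condition for both $\Delta$ and $\Delta'$.*

Consider any estimator that is consistent for $\tau$ under (1.1) whenever the Anderson–Hsiao rank condition holds. With $T$ fixed, it converges to zero in the randomized experiment (i).

## 5. Conclusion

Implicit designs extend to dynamic regression because a policy cannot anticipate outcomes. The extension shows that the within and Anderson–Hsiao estimators rest on different assumptions about assignment, and that neither handles heterogeneity, feedback, and inertia together. A researcher who trusts a linear model of outcomes should instrument differences with past levels. One who trusts a linear model of assignment should instrument levels with future differences. In a short panel, no estimator removes the need to choose.

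Our analysis covers fixed filters, so it does not include overidentified GMM with estimated weights. With several treatment-dependent controls, Theorem 2.2 gives a necessary condition only.

## References

Acemoglu, D., Naidu, S., Restrepo, P. and Robinson, J. A. (2019). Democracy does cause growth. *Journal of Political Economy*, 127, 47–100.

Anderson, T. W. and Hsiao, C. (1981). Estimation of dynamic models with error components. *Journal of the American Statistical Association*, 76, 598–606.

Angrist, J. D. (1998). Estimating the labor market impact of voluntary military service using social security data on military applicants. *Econometrica*, 66, 249–288.

Angrist, J. D. and Kuersteiner, G. M. (2011). Causal effects of monetary shocks: Semiparametric conditional independence tests with a multinomial propensity score. *Review of Economics and Statistics*, 93, 725–747.

Arellano, M. and Bover, O. (1995). Another look at the instrumental variable estimation of error-components models. *Journal of Econometrics*, 68, 29–51.

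Arkhangelsky, D. and Imbens, G. W. (2022). Doubly robust identification for causal panel data models. *Econometrics Journal*, 25, 649–674.

Blackwell, M. and Yamauchi, S. (2021). Adjusting for unmeasured confounding in marginal structural models with propensity-score fixed effects. arXiv:2105.03478.

Blandhol, C., Bonney, J., Mogstad, M. and Torgovitsky, A. (2025). When is TSLS actually LATE? NBER working paper.

Bojinov, I., Rambachan, A. and Shephard, N. (2021). Panel experiments and dynamic causal effects: A finite population perspective. *Quantitative Economics*, 12, 1171–1196.

Chen, J. (2025). Potential weights and implicit causal designs in linear regression. arXiv:2407.21119, version of March 2025; revised July 2026.

Ghanem, D., Sant'Anna, P. H. C. and Wüthrich, K. (2022). Selection and parallel trends. Working paper.

Imai, K. and Kim, I. S. (2019). When should we use unit fixed effects regression models for causal inference with longitudinal data? *American Journal of Political Science*, 63, 467–490.

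Klosin, S. (2024). Dynamic biases of static panel data estimators. Working paper.

Kolesár, M. and Plagborg-Møller, M. (2024). Dynamic causal effects in a nonlinear world: The good, the bad, and the ugly. arXiv:2411.10415.

Marx, P., Tamer, E. and Tang, X. (2026). Heterogeneous treatment effects via dynamic panel data methods. arXiv:2410.19060.

Mikusheva, A., Sølvsten, M. and Jing, B. (2026). Estimation and exclusion restrictions in clustered linear models. arXiv:2508.12860.

Nickell, S. (1981). Biases in dynamic models with fixed effects. *Econometrica*, 49, 1417–1426.

Robins, J. M., Mark, S. D. and Newey, W. K. (1992). Estimating exposure effects by modelling the expectation of exposure conditional on confounders. *Biometrics*, 48, 479–495.

Robins, J. M. and Wasserman, L. (1997). Estimation of effects of sequential treatments by reparameterizing directed acyclic graphs. *Proceedings of the Thirteenth Conference on Uncertainty in Artificial Intelligence*.

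## Appendix. Proofs

### A.1. Two lemmas

A map $f(x,y)\in\mathbb R^T$ is *predictable* if $f_t$ depends on $y$ only through $y^{t-1}$. Every column of $\bar z$ is predictable, because the law of $W^t$ given $(x,y)$ involves only $y^{t-1}$. For a null population $\mu$, put $[f,g]_\mu=\mathbb E_\mu[f'Fg]$, which is linear in $\mu$. If $g$ is a function of $(x,y)$, then $[f,g]_\mu=[\bar f,g]_\mu$.

**Lemma A.1.** *Let $F$ be factorable and let $u,v$ be predictable. If $u'F(y-v)$ is constant in $y$ for each $x$, then $F'u=0$ everywhere.*

*Proof.* Put $r=U'u$ and $e=L(y-v)$. Both $U'$ and $L$ are lower triangular. Hence $r$ is predictable, and $e_t$ equals $y_t$ plus a function of $(x,y^{t-1})$. By hypothesis, $\sum_tr_te_t$ is constant in $y$. Suppose $r_j\equiv0$ for all $j>t$. Changing $y_t$ alone changes the sum by $r_t$ times the change in $y_t$, so $r_t\equiv0$. By backward induction $r=0$, and $F'u=L'r=0$. □

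**Lemma A.2.** *Let $F$ be factorable, let $C$ be a vector space of predictable maps, and let $u,v$ be predictable. Let $\mu_0$ be a null population with $[u,f]_{\mu_0}=0$ for all $f\in C$. For each null population $\mu_1$, write $\mu_\eta=(1-\eta)\mu_0+\eta\mu_1$. Suppose that for all small $\eta\ge0$ there is $e_\eta\in y-v-C$ with*

$$[u,e_\eta]_{\mu_\eta}=0.$$

*Suppose also that $e_\eta\to e_0$ pointwise, and that $e_0$ does not depend on $\mu_1$. Then $F'u=0$ everywhere.*

*Proof.* Since $e_\eta-e_0\in C$, we have $[u,e_\eta]_{\mu_0}=[u,e_0]_{\mu_0}=0$. Linearity in the population gives $[u,e_\eta]_{\mu_1}=0$ for small $\eta>0$, and so $[u,e_0]_{\mu_1}=0$. Let $\mu_1$ put each type on a single path, and vary the path of one type. This shows that $u'Fe_0$ is constant in $y$ for each $x$. Apply Lemma A.1. □

### A.2. Proof of Theorem 2.1

*(a) implies (c).* Let $\mu_0$ be the population in the hypothesis, and let $C=\{c\gamma+b:b\in\mathbb R^T,\ \gamma\text{ arbitrary}\}$. Under $\mu_0$, set $\Gamma'=\langle d,c\rangle\langle c,c\rangle^{-1}$ and $b=\mathbb E[d-c\Gamma]$. Let $u$ be a column of $\bar d-c\Gamma-b$. Then $[u,f]_{\mu_0}=0$ for all $f\in C$.

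Given $\mu_1$, the mixture $\mu_\eta$ is regular for small $\eta$. Its coefficients on $d$ vanish by (a). Its centered regression residual $e_\eta$ therefore lies in $y-C$, and it is continuous in $\eta$. The equations $\langle z,e_\eta\rangle=0$ and $\mathbb Ee_\eta=0$ give $[u,e_\eta]_{\mu_\eta}=0$. Lemma A.2 yields (2.3). Note that this step uses (a) only for mixtures near $\mu_0$.

*(c) implies (b).* Let $M=[I,-\Gamma']$. In any regular null population, subtracting the mean of (2.3) gives $M(\bar z-\mathbb Ez)'F=0$ at every $(x,y)$. Hence $M\langle z,c\rangle=0$, so $MG=B\Lambda$ for a square matrix $B$. Since $MG$ has full row rank, $B$ is invertible. Thus $\Lambda G^{-1}=B^{-1}M$, and $\bar\rho=0$.

*(b) implies (a).* In a null population, $\tau=\mathbb E[\bar\rho\,y]$. □

### A.3. Proof of Theorem 2.2

*Part (i).* Write $\|f\|_\mu^2=[f,f]_\mu$, and let $C=\{c\gamma+b:b\in\operatorname{range}F,\ \gamma\text{ arbitrary}\}$. The regression is a least squares projection on the span of the columns of $z$ and $C$. If $\mu$ is regular, then $\|\cdot\|_\mu$ is a norm on $C$.

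Let $\mu^\circ$ put every unit on the path $y^\circ$, and let $C^\circ=\{v\in C:\|v\|_{\mu^\circ}=0\}$. Fix a regular null population $\mu$. For $\eta\in(0,1)$, put $\mu_\eta=(1-\eta)\mu^\circ+\eta\mu$. This mixture is regular because $G(\mu_\eta)\succeq\eta G(\mu)$.

Under $\mu_\eta$, let $e_\eta=y-y^\circ-v_\eta$ be the residual from projecting $y-y^\circ$ on $C$. Let $\delta_\eta$ be the coefficient on $s$ when $d$ is projected on $s$ and $C$. By the Frisch–Waugh–Lovell theorem, $\tau=0$ means

$$[\bar d-\bar s\delta_\eta,\;e_\eta]_{\mu_\eta}=0.\tag{A.1}$$

We now let $\eta\to0$.

First consider $\delta_\eta$. The quadratic forms $q_\eta(\lambda)=\min_{v\in C}\|(d,s)\lambda-v\|^2_{\mu_\eta}$ satisfy

$$(1-\eta)q_0(\lambda)\le q_\eta(\lambda)\le q_0(\lambda)+O(\eta),$$

so their matrices converge. The $(s,s)$ block of $q_0$ dominates the matrix in (2.4) and is therefore invertible. Since $\delta_\eta$ is the inverse of the $(s,s)$ block of $q_\eta$ times its $(s,d)$ block, $\delta_\eta$ converges to a limit $\delta$. This limit depends on $\mu^\circ$ but not on $\mu$.

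Next consider $v_\eta$. Let $v_\mu$ be the $\mu$-projection of $y-y^\circ$ on $C^\circ$. Comparing $v_\eta$ with $v_\mu$ gives

$$(1-\eta)\|v_\eta\|^2_{\mu^\circ}+\eta\|y-y^\circ-v_\eta\|_\mu^2\le\eta\|y-y^\circ-v_\mu\|_\mu^2.$$

Hence $v_\eta$ is bounded. Each of its limit points lies in $C^\circ$ and fits at least as well as $v_\mu$ under $\mu$. By uniqueness of the projection, $v_\eta\to v_\mu$.

Subtract from $\bar d$, and from each column of $\bar s$, a $\mu^\circ$-projection on $C$. Call the results $d^*$ and $s^*$. They are predictable and do not depend on $\mu$. Because $e_\eta$ is $\mu_\eta$-orthogonal to $C$, we may use them in (A.1) in place of $\bar d$ and $\bar s$. On the support of $\mu^\circ$ we have $e_\eta=-v_\eta$, so the $\mu^\circ$ part of the resulting expression vanishes. Dividing by $\eta$ and taking limits gives

$$[d^*-s^*\delta,\;y-y^\circ-v_\mu]_\mu=0\quad\text{for every regular null }\mu.\tag{A.2}$$

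Fix a regular null $\mu_0$. Let $u^*$ be $d^*-s^*\delta$ minus its $\mu_0$-projection on $C^\circ$. Equation (A.2) also holds for $u^*$, since $y-y^\circ-v_\mu$ is $\mu$-orthogonal to $C^\circ$. Moreover, $v_\mu$ is continuous along mixtures starting at $\mu_0$. Lemma A.2, with the space $C^\circ$ and $v=y^\circ$, gives $Fu^*=0$. This is (2.5).

*Part (ii).* Suppose $\tau$ is null-preserving, and take $u$ from (i). Replacing $d$ by $u$ changes neither $\tau$ nor $\rho$. By (2.5), $\langle u,c\rangle=0$ and $\langle u,y\rangle=0$ in every null population. Let $s^\perp$ be the residual of $s$ on $c$ and the period effects. The residual of $u$ on all the controls is then

$$u-\mathbb Eu-s^\perp\frac{\langle u,s\rangle}{\langle s^\perp,s^\perp\rangle}.\tag{A.3}$$

Thus $\tau=0$ if and only if $\langle u,s\rangle\langle s^\perp,y\rangle=0$.

Suppose (A) fails at a regular population $\mu_2$. By (2.5), $\langle u,s\rangle=[u-b,s]_\mu$, which is linear in $\mu$. On the segment from any regular null $\mu$ to $\mu_2$, every population is regular and this factor has at most one zero. The continuous factor $\langle s^\perp,y\rangle$ must therefore vanish on the whole segment, including at $\mu$. So in the regression on $(s,c)$ alone, the coefficient on $s$ vanishes at every regular null population. The first step of Section A.2 gives (B).

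Next suppose (2.5) holds. Under (A), expression (A.3) shows that $\rho$ is proportional to $(u-\mathbb Eu)'F$, and (2.2) follows. Under (B), the pair $(d,s)$ satisfies (2.3), and Theorem 2.1 gives (2.2). Finally, (2.2) implies null preservation. □

### A.4. Proofs for Section 3

*Proof of Theorem 3.1.* Apply (2.3) with $\bar d=m$. The null space of $F'$ is $\{0\}$ in case (1), the span of $\mathbf 1$ in case (2), and the span of the last coordinate vector in case (3). In case (2), the multiple of $\mathbf 1$ equals $m_1-b_1-\gamma'c_1$, which depends only on $x$. □

*Proof of Proposition 3.2.* Averaging (3.1) gives $m_t=a+b_t+\kappa y_{t-1}+\theta m_{t-1}$. If $\theta=0$, Theorem 3.1(2) applies. If $\theta\neq0$, then $m_t$ has slope $\kappa\theta^{t-2}\ne0$ in $y_1$ for every $t\ge2$. Since $c_T$ does not contain $y_1$, the condition in Theorem 3.1(2) fails.

Now keep $\theta\ne0$ and add $s_t=W_{t-1}$. Condition (2.4) holds because $W_1-W_0$ is random given $(x,y)$. Condition (B) fails by the argument just given, since $\bar s_T=m_{T-1}$ depends on $y_1$.

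Let $\varepsilon_t$ be $W_t$ minus the probability in (3.1), and let $\sigma_t^2=\mathbb E\varepsilon_t^2>0$. One solution of (2.5) is $u_t=W_t-\theta W_{t-1}-\kappa Y_{t-1}=a+b_t+\varepsilon_t$. A solution with $\delta\ne\theta$ would give (B) by subtraction. Hence any other solution differs from this one by some $c\gamma$ with $Qc\gamma$ constant, which does not affect $\langle u,s\rangle$.

In a null population, $\mathbb E[\varepsilon_tW_j]$ equals $\sigma_t^2\theta^{j-t}$ for $j\ge t$ and zero otherwise. Therefore

$$\langle u,s\rangle=-\frac1T\sum_{t=1}^{T-1}\sigma_t^2\,(1+\theta+\dots+\theta^{T-1-t}).$$

The probabilities lie in $(0,1)$, so $|\theta|<1$ and this expression is negative. Thus (A) fails too, and Theorem 2.2(ii) completes the proof. □

*Proof of Proposition 3.3.* In both cases, $m_t=a(x)+b_t+\gamma'c_t$, so $m_T$ does not depend on $y_1$. Also $1-m_T=\prod_{t\le T}(1-h_t)$, and each factor is positive and nondecreasing in $y_1$. Each factor must then be constant in $y_1$, and so is each $m_t$. For $j=1,\dots,p$, the slope of $m_{1+j}$ in $y_1$ is $\gamma_j$. Hence $\gamma=0$, and no $m_t$ depends on $y$. Neither does $1-h_t=(1-m_t)/(1-m_{t-1})$. □

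### A.5. Proof of Theorem 4.1

Let $\varepsilon_t=W_t-\mathbb E[W_t\mid\mathcal F_{t-1}]$. It is uncorrelated with every $\mathcal F_{t-1}$-measurable variable, and

$$\mathbb E[\varepsilon_ts_t]=0,\qquad\mathbb E[\varepsilon_tW_t]=\mathbb E\omega_t,\qquad\mathbb E[\varepsilon_tY_{t+h}]=\mathbb E[\omega_tR_{t,h}].\tag{A.4}$$

Premultiply (4.2) by $(1,-\delta')$. By (4.1), the instrument becomes $\varepsilon_t-\varepsilon_{t+h+1}$ plus a constant. The shock $\varepsilon_{t+h+1}$ is uncorrelated with $Y_{t+h}$ and $z_t$. Thus

$$\sum_t\mathbb E[\omega_tR_{t,h}]=\tau_h\sum_t\mathbb E\omega_t.$$

The same combination of the rows of the coefficient matrix in (4.2) is $(\sum_t\mathbb E\omega_t,0,\dots,0)$. That matrix is invertible, so $\sum_t\mathbb E\omega_t\ne0$. □

### A.6. Proof of Theorem 4.2

Write $Y_-$ and $W_-$ for the vectors of lags, and $\varepsilon=(\varepsilon_1,\dots,\varepsilon_T)'$. Let

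$$u=W-\kappa Y_--\theta W_-=a\mathbf 1+b+\varepsilon.$$

*(b) implies (c).* Let $X_t$ be $\mathcal F_t$-measurable for each $t$. Zero column sums remove $a\mathbf 1$, and triangularity gives

$$\langle u,X\rangle=\sum_{t\ge r}F_{tr}\mathbb E[\varepsilon_tX_r]=\sum_tF_{tt}\mathbb E[\varepsilon_tX_t].$$

Apply this to the normal equation $\langle u,Y-z\beta\rangle=0$ and use (A.4). The denominator is nonzero because $(1,-\kappa,-\theta)G=(\sum_tF_{tt}\mathbb E\omega_t,0,0)$.

*(c) implies (a).* In a null population, $R_{t,0}=0$.

*(a) implies (b).* The regularity hypothesis gives $F\ne0$. We proceed in four steps.

*Step 1: a polynomial identity.* In a null population, let $\Omega$ be the covariance matrix of $\xi=(a,m_0,y_0,\dots,y_T)$. Put $\varepsilon_0=W_0-m_0$ and $\sigma_t^2=\mathbb E\varepsilon_t^2$ for $0\le t\le T$. Then

$$W_t=m_t+\sum_{j=0}^t\theta^{t-j}\varepsilon_j,$$

where $m_t$ is affine in $\xi$ with slopes polynomial in $(\kappa,\theta)$. The shocks are uncorrelated with each other and with $\xi$. Hence $G$ and $\langle z,Y\rangle$ are polynomials in $(\Omega,\sigma^2,\kappa,\theta)$.

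The attainable values of these parameters contain an open set. To see this, take $\kappa$, $\theta$, and a positive definite $\Omega$ near zero, and take targets $\sigma_t^2$ near $3/16$. Let $\xi-\mathbb E\xi$ be $\Omega^{1/2}$ times a vector of independent signs, with $\mathbb Ea=0$ and $\mathbb Ey_t=1/2$. If $p_t$ is the conditional probability of treatment, then

$$\sigma_t^2=\mathbb Ep_t\,(1-\mathbb Ep_t)-\operatorname{Var}(p_t).$$

The variance is small and does not involve the intercept of $p_t$. We can therefore choose $\mathbb Em_0,b_1,\dots,b_T$ in turn to meet the targets, keeping all probabilities near $1/4$.

By Cramer's rule and a row operation, $\tau\det G=N$, where

$$N=\det\begin{pmatrix}\langle a\mathbf 1,Y\rangle&\langle a\mathbf 1,Y_-\rangle&\langle a\mathbf 1,W_-\rangle+D\\ \langle Y_-,Y\rangle&\langle Y_-,Y_-\rangle&\langle Y_-,W_-\rangle\\ \langle W_-,Y\rangle&\langle W_-,Y_-\rangle&\langle W_-,W_-\rangle\end{pmatrix},\qquad D=\sum_{t<r}F_{tr}\sigma_t^2\theta^{r-1-t}.$$

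By (a), $N\det G$ vanishes on an open set. The polynomial $\det G$ is nonzero by hypothesis, so $N$ is the zero polynomial.

*Step 2: a minor that does not vanish.* For $\alpha\in\{a,m_0\}$ and $g\in\mathbb R^T$, define

$$H(\alpha,g)=\langle\alpha g,Y\rangle\langle Y_-,Y_-\rangle-\langle\alpha g,Y_-\rangle\langle Y_-,Y\rangle.$$

We claim that $H$ is a nonzero polynomial in $\Omega$ whenever $f=F'g\ne0$. Put $\chi_t=\operatorname{Cov}(\alpha,y_t)$. Then

$$H=\langle Y_-,Y_-\rangle\sum_tf_t\chi_t-\langle Y_-,Y\rangle\sum_tf_t\chi_{t-1}.$$

The two linear forms in $\chi$ are independent, since their last nonzero coefficients occur at different indices. So $H\equiv0$ would force $\langle Y_-,Y_-\rangle$ and $\langle Y_-,Y\rangle$ to vanish identically. Let $P(\zeta_1,\zeta_2)=\sum_{t,r}F_{tr}\zeta_1^{t-1}\zeta_2^{r-1}$. Substituting $\zeta_1^i\zeta_2^j+\zeta_1^j\zeta_2^i$ for $\operatorname{Cov}(y_i,y_j)$ in the two identities gives

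$$P(\zeta_1,\zeta_2)+P(\zeta_2,\zeta_1)=0,\qquad\zeta_2P(\zeta_1,\zeta_2)+\zeta_1P(\zeta_2,\zeta_1)=0.$$

Hence $(\zeta_2-\zeta_1)P\equiv0$, which contradicts $F\ne0$.

*Step 3: triangularity.* In $N$, set $\kappa$ and all entries of $\Omega$ involving $a$ to zero. Expanding along the first row gives

$$D\cdot H(m_0,g_\theta)\equiv0,\qquad g_\theta=(1,\theta,\dots,\theta^{T-1})'.$$

The vectors $g_\theta$ span $\mathbb R^T$, so $F'g_\theta\ne0$ for some $\theta$. By Step 2, the second factor is a nonzero polynomial. Thus $D\equiv0$, which means $F_{tr}=0$ for $t<r$.

*Step 4: column sums.* With $D=0$, the variances $\sigma_j^2$ enter $N$ only through the last diagonal entry, to which they add

$$V=\sum_{j=0}^{T-1}\sigma_j^2\sum_{t,r>j}F_{tr}\theta^{t+r-2j-2}.$$

The cofactor of that entry is $H(a,\mathbf 1)$, so $V\cdot H(a,\mathbf 1)\equiv0$. Let $r$ index the last nonzero column of $F$. The coefficient of $\sigma^2_{r-1}$ in $V$ is $\sum_{t\ge r}F_{tr}\theta^{t-r}$, which is a nonzero polynomial by triangularity. Hence $H(a,\mathbf 1)\equiv0$, and Step 2 gives $\mathbf 1'F=0$. □

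### A.7. Proof of Theorem 4.3

We construct (ii) first. Let $A\in\{0,1\}$ be an unobserved trait with equal shares. Given $A$, let $y_0,\dots,y_T$ be independent Bernoulli variables with mean $(1+A)/3$, unaffected by treatment. Set $W_0=0$. Recursively, let $q_t\in(0,1)$ be the probability that $A=1$ given everything observed before $W_t$, and assign treatment with probability

$$\mathrm P(W_t=1\mid A,\text{past})=\tfrac12(1+A-q_t).$$

Model (1.1) holds with $\alpha=(1+A)/3$ and $\tau=\phi=\lambda_t=0$.

Given the observed past, $W_t$ is a fair coin flip. After $W_t$ is observed, the posterior becomes

$$q_t^+=2q_t-q_t^2\ \text{ if }W_t=1,\qquad q_t^+=q_t^2\ \text{ if }W_t=0.$$

Observing $Y_t$ then doubles the posterior odds if $Y_t=1$ and halves them if $Y_t=0$. Each update is increasing in both the prior and the observation. Hence

$$g_t(Y_0,W^t,Y^{t-1})\equiv\mathrm P(Y_t=1\mid Y_0,W^t,Y^{t-1})=\tfrac13(1+q_t^+)$$

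is nondecreasing in every argument.

For (i), keep the distribution of $Y_0$ and give each unit independent uniform variables $U_1,\dots,U_T$. Define its potential outcomes recursively by

$$y_t(w^t)=\mathbb 1\{U_t\le g_t(Y_0,w^t,y_1(w^1),\dots,y_{t-1}(w^{t-1}))\}.$$

Only finitely many schedules of potential outcomes arise, and each is nondecreasing in $w$ by induction on $t$. Assign treatments by fair coins. Every observed variable then has the same conditional law given its predecessors as in (ii), so the joint distributions agree. Moreover,

$$\mathbb E[R_{t,0}]=\tfrac23\,\mathbb E[q_t(1-q_t)]>0.$$

Finally, take $F=\Delta'$. Each $W_t$ is independent of the observed past, so the first row of $G$ is $((T-1)/4,\,0)$. Its second diagonal entry is

$$\sum_{t<T}\operatorname{Cov}(Y_{t-1}-Y_t,\,Y_{t-1})=(T-1)\left(\tfrac14-\tfrac1{36}\right)>0.$$

Thus $G$ is invertible, and so is its transpose, which is the Gram matrix for $F=\Delta$. □
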